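\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Realizing a Set of Pairwise Distances is NP-Complete, Even When Each Distance Occurs at Most Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $k$ integers determines a set of pairwise distances, in which multiplicities are discarded. Jaganathan and Hassibi inverted this map in polynomial time for random sparse sets, and noted that the general problem was not known to be either tractable or NP-hard. We prove that deciding whether $W\subseteq\{0,\dots,n\}$ is a distance set is NP-complete. For every fixed $\eps>0$, this remains true when every solution has $k\le n^\eps$ points, no distance occurs more than twice in a solution, and the multiplicities of all but $k^\eps$ distances are supplied. Multiplicity two is the exact boundary, because a known factoring algorithm finds the solutions without repeated distances in time polynomial in $n$.

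Our reduction preserves the number of solutions. It follows that deciding whether a set is determined by its distance set is coNP-complete. It also follows that fitting a binary signal to an autocorrelation with a fixed entrywise error bound, which takes polynomial time for bounds below $1/2$, is NP-complete from $1/2$ on. When multiplicities are unrestricted, the Exponential Time Hypothesis rules out the running times $2^{o(n/\log n)}$ and $2^{o(k)}n^{O(1)}$.
\end{abstract}

\section{Introduction}

For a finite nonempty set $V\subseteq\Z$, let $D(V)=\{|u-v|:u,v\in V\}$. We call $V$ a \emph{realization} of $W$ if $D(V)=W$, and regard the sets $c\pm V$ with $c\in\Z$ as equivalent. The \emph{multiplicity} of a distance $d>0$ is the number of pairs in $V$ at distance $d$. For example,
\[
V_1=\{0,4,6,9,10,11\}\quad\text{and}\quad V_2=\{0,1,4,6,10,11\}
\]
both realize $W=\{0,1,\dots,11\}\setminus\{8\}$. Neither set has a distance of multiplicity three. Their multiplicities differ only at the distances $2$ and $10$: the first is repeated in $V_1$ and the second in $V_2$.

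We study the problem of finding a realization when only $W$ is given. We will see that the uncertainty in this example, whether a distance occurs once or twice, is enough to make the problem NP-complete.

Throughout, $k=|V|$ and $n=\max W$. The input $W$ is a binary vector of length $n+1$, so polynomial time means time polynomial in $n$. Hardness for this encoding implies hardness when $W$ is a list of binary numbers.

\subsection{Phase Retrieval}

The Fourier magnitude of a real signal $(x_0,\dots,x_n)$ carries the same information as its autocorrelation $\sum_jx_jx_{j+i}$, $0\le i\le n$. If the signal has support $V$ and there is no cancellation, the autocorrelation has support $D(V)$. When the amplitudes are unknown, the multiplicities cannot be read off from its values. Recovering $V$ from $D(V)$ is therefore the first stage of several approaches to phase retrieval \cite{FCH,JH,JOH}.

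For a binary signal, the autocorrelation does list the multiplicities. The question is then how accurately they have to be measured.

\subsection{Computational Biology}

A partial digest experiment produces DNA fragments whose lengths are the distances between restriction sites. A gel shows which lengths are present, but it is an unreliable guide to how many pairs of sites produce each length \cite{CEP}. The classical partial digest (or turnpike) problem assumes that these numbers are known. The problem studied here arises when they are unknown and the data are otherwise perfect.

\section{Contributions}

When multiplicities are known, backtracking finds all solutions in time $2^kk^{O(1)}$ \cite{LSS}. The factoring method of Rosenblatt and Seymour \cite{RS}, analyzed by Lemke and Werman \cite{LW}, gives the following result; see also \cite{LSS}.

\begin{fact}\label{factor}
Given a multiset of positive integers with maximum $n$, all integer sets with this multiset of distances can be listed, up to equivalence, in time polynomial in $n$.
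\end{fact}

Moreover, two sets of at least seven points that have no repeated distance and have the same distances are equivalent \cite{BG}. The multiset problem becomes NP-hard if distances may be missing, spurious or inaccurate in length \cite{CEP}. See \cite{EMK} for recent recovery guarantees under length errors, and \cite{Elser} for noisy binary signals on a cycle.

For unknown multiplicities, Jaganathan and Hassibi \cite{JH} gave a polynomial-time algorithm that recovers a random set of size $O(n^{1/2-\eps})$ with high probability; see also \cite{JOH}. They singled out the complexity of the general problem, and the uniqueness of its solution, as open questions. Hardness is known for covering a set by the differences of as few points as possible \cite{MP}. The closest result to ours is that of Abboud, Fischer, Safier and Wallheimer \cite{AFSW}. They proved that recognizing sumsets $A+A$ is NP-complete, with a conditional lower bound of $2^{\Omega(n^{1/4})}$. Their sets contain long intervals, and so have large multiplicities. We know of no earlier hardness result for the equation $D(V)=W$ with $W$ finite.

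In this work we prove that this equation is NP-complete, and that hardness begins exactly at multiplicity two. This class of sets is a natural one. A random set of size $k=o(n^{1/3})$ belongs to it with high probability, since the expected number of distances occurring three or more times is $O(k^6/n^2)$. We also prove hardness for a second class, in which almost all distances occur only once. Thus, unless $\mathrm{P}=\mathrm{NP}$, neither property of random sparse sets can replace the randomness assumed in \cite{JH}. We make no claim about the multiset problem with distances written in binary.

From \cite{AFSW} we take the strategy of \emph{masking}: one adds points so that certain distances are present whichever truth assignment is encoded. The difficulty, as explained there, is that the added points create new distances that need masks of their own. We end this regress by a reflection symmetry, and use a graph without short cycles to mask each distance only once.

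\section{Main Result}

Let $\psi$ be a 3-CNF formula with $N\ge2$ clauses. Each clause has three literals, possibly repeated, and each variable occurs in some clause. We say that a pair $(W,k)$ \emph{encodes} $\psi$ if every realization of $W$ has $k$ elements and the equivalence classes of realizations are in bijection with the satisfying assignments of $\psi$. In all our constructions, this bijection and its inverse are computable in polynomial time.

\begin{thm}[Main Result]\label{main}
For every fixed $\eps>0$, there is a polynomial-time algorithm that, given $\psi$, outputs a pair $(W,k)$ encoding $\psi$ such that
\begin{enumerate}[(i)]
\item in every realization of $W$, every distance has multiplicity at most two;
\item $k\le n^\eps$;
\item for all but at most $k^\eps$ of the positive distances in $W$, the algorithm also outputs a number that is the multiplicity of this distance in every realization.
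\end{enumerate}
\end{thm}

\begin{cor}\label{complexity}
\begin{enumerate}[(i)]
\item Deciding whether $W$ has a realization with all multiplicities at most $g$ is in $\mathrm P$ for $g=1$, and is NP-complete for each $2\le g\le\infty$.
\item Counting the inequivalent realizations of $W$ is \#P-complete.
\item Given $V$ with all multiplicities at most two, it is coNP-complete to decide whether every realization of $D(V)$ is equivalent to $V$.
\item Fix $\eps>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers $V$ from $D(V)$, even under the promise that $V$ is unique up to equivalence, has multiplicities at most two and has at most $n^\eps$ points.
\end{enumerate}
\end{cor}

\begin{cor}\label{noise}
Fix a rational $\tau\ge0$. Given rationals $a_0,\dots,a_n$, consider the problem of deciding whether some $x\in\{0,1\}^{n+1}$ satisfies
\[
\Big|\sum_jx_jx_{j+i}-a_i\Big|\le\tau\qquad(0\le i\le n).
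\]
This problem is in $\mathrm P$ if $\tau<1/2$ and is NP-complete if $\tau\ge1/2$. For $\tau=1/2$ and any fixed $\eps>0$, it is NP-complete even when $a_0$ is an integer $k$ and all but $k^\eps$ of the $a_i$ are integers, and hence exact.
\end{cor}

The next theorem gives three further reductions. Their instances are not claimed to have bounded multiplicities.

\begin{thm}\label{variants}
For each one of the following properties, there is a polynomial-time algorithm that, given $\psi$, outputs a pair $(W,k)$ that encodes $\psi$ and has this property.
\begin{enumerate}[(i)]
\item In every realization, all but at most $k^{1+\eps}$ of the $\binom k2$ pairs are at a distance of multiplicity one. Here $\eps>0$ is any fixed constant.
\item $n=O(N\log N)$.
\item $k=O(N)$.
\end{enumerate}
\end{thm}

The Exponential Time Hypothesis (ETH) implies that satisfiability of $\psi$ cannot be decided in time $2^{o(N)}$ \cite{IPZ}. Parts (ii) and (iii) therefore give the following.

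\begin{cor}
Assume ETH. Whether $W$ has a realization cannot be decided in time $2^{o(n/\log n)}$. Whether it has a realization with $k$ points cannot be decided in time $2^{o(k)}n^{O(1)}$.
\end{cor}

Every realization satisfies $V-\min V\subseteq W$ and $|W|\le k^2$. Hence exhaustive search solves these two problems in times $2^{O(n)}$ and $2^{O(k\log k)}n^{O(1)}$. Under ETH, both exponents are optimal up to one logarithmic factor.

\section{Theory}

We work in a lattice $\Lambda=\Z^r$, and write $\pm A=A\cup(-A)$. A \emph{mirror system} is a pair $(U,\Delta)$ of finite subsets of $\Lambda$ with
\[
U=-U,\qquad 0\notin U,\qquad \Delta=-\Delta,\qquad 0\in\Delta\subseteq U-U.
\]
A \emph{solution} is a set $Y\subseteq U$ with $\pm Y=U$ and $Y-Y=\Delta$. If $Y$ is a solution, so is $-Y$. The multiplicity of $\eta\neq0$ in $Y$ is the number of pairs $(y,y')\in Y^2$ with $y-y'=\eta$.

\subsection{Frame Step}

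This step turns a mirror system into a distance set by adding two distant end points. As in \cite{LSS,JH}, the distances to the end points restrict where the other points can lie.

\begin{lem}\label{frame}
Let $\phi:\Lambda\to\Z$ be linear and injective on $U-U$, and let $R>3\max_{u\in U}|\phi(u)|$ be an integer. Put
\begin{equation}\label{Wdef}
W=\{|\phi(\eta)|:\eta\in\Delta\}\cup(R+\phi(U))\cup\{2R\}.
\end{equation}
Then $Y\mapsto\phi(Y)\cup\{-R,R\}$ induces a bijection from pairs $\{Y,-Y\}$ of solutions to equivalence classes of realizations of $W$. For nonzero $\eta\in\Delta$, the distance $|\phi(\eta)|$ has the multiplicity of $\eta$ in $Y$. The distance $R+\phi(u)$ has multiplicity $|Y\cap\{u,-u\}|$, and $2R$ has multiplicity one.
\end{lem}

\begin{proof}
By injectivity we may assume that $\Lambda=\Z$ and that $\phi$ is the identity. Let $L=\max U$. A realization has diameter $2R$, so we translate it to have end points $-R$ and $R$. If $v$ is another of its points, then $R+|v|\in W\cap[R,2R)$, so $v\in U$. Thus the realization is $Y\cup\{-R,R\}$ for some $Y\subseteq U$.

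For any such $Y$, the distances inside $Y$ lie in $[0,2L]$. The distances from $Y$ to the end points form the set $R+(\pm Y)\subseteq[R-L,R+L]$. These two ranges are disjoint and do not contain $2R$. Hence the distance set is $W$ exactly when $Y$ is a solution, and the multiplicities are as stated. Two sets with end points $-R,R$ are equivalent exactly when they are equal or opposite.
\end{proof}

\begin{lem}\label{embed}
One can find in polynomial time a linear map $\phi:\Z^r\to\Z$ that is injective on $U-U$ and has coefficients in $\{1,\dots,|U|^4\}$.
\end{lem}

\begin{proof}
We need $\phi(\eta)\ne0$ for the nonzero vectors $\eta\in(U-U)-(U-U)$. There are fewer than $|U|^4$ of them. Choose the coefficients in order. Each $\eta$ excludes at most one value, at the step of its last nonzero coordinate.
\end{proof}

\subsection{Mirror Step}

An \emph{expression} of $\eta$ is an unordered pair $\{u,v\}$ of points of $U$, possibly equal, with $u+v=\eta$. The ways of writing $\eta$ as a difference of points of $U$ are $u-(-v)$ and $v-(-u)$, as $\{u,v\}$ runs over its expressions.

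\begin{lem}\label{tie}
Let $Y$ be a solution.
\begin{enumerate}[(i)]
\item If $u,v\in U$ and $u+v\notin\Delta$, then $Y\cap\{u,v,-u,-v\}$ is $\{u,v\}$ or $\{-u,-v\}$. We then say that $u$ and $v$ are \emph{tied}.
\item If $s+u\in\Delta$ has the single expression $\{s,u\}$, and either $u=s$ or $u\notin Y$, then $s\in Y$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Replacing $Y$ by $-Y$ if necessary, assume $u\in Y$. Then $-v\notin Y$, so $v\in Y$, so $-u\notin Y$.

(ii) One of the pairs $(s,-u)$ and $(u,-s)$ lies in $Y^2$.
\end{proof}

The key observation is that reflecting a point does not change its distances to a symmetric set.

\begin{lem}\label{mirror}
Let $S=-S\subseteq U$ and $K=S+U$. Let $Y=S\cup Y'$, where $Y'\subseteq U\setminus S$ contains exactly one of $u,-u$ for each $u\in U\setminus S$. Then
\[
Y-Y=K\cup(Y'-Y').
\]
The multiplicity of $\eta\ne0$ in $Y$ is the sum of the following \emph{weights} of its expressions $\{u,v\}$:
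\begin{enumerate}[(i)]
\item $2$, if $u,v\in S$ and $u\ne v$;
\item $1$, if $u=v\in S$ or if exactly one of the two terms is in $S$;
\item if neither term is in $S$, then $1$ when one term is in $Y$ and the other is not, and $0$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
We have $(S-Y)\cup(Y-S)=S+(\pm Y)=K$. The weight of $\{u,v\}$ is the number of distinct pairs among $(u,-v)$ and $(v,-u)$ that lie in $Y^2$.
\end{proof}

We call the elements of $K$ \emph{masked}, since they are differences for every choice of signs in $Y'$. Adding a symmetric pair to $S$ creates only masked differences, so there is no regress.

A mask made of two distinct points of $S$ has weight two, and together with a difference from $Y'$ it would give multiplicity three. We therefore make each mask from one point of $S$ and one helper point outside $S$. The helpers create differences that need masks in turn. The graph in the next section supplies these masks without introducing further helpers.

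\section{Algorithm}\label{alg}

We may assume that $1/\eps$ is an integer. The reduction uses the following objects.

\medskip\noindent{\bf Constraints.} A \emph{not-all-equal constraint} requires that its three literals do not all have the same value. We use a standard translation into such constraints. Introduce one variable $z$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce a variable $y$ and the four constraints
\[
(\neg\ell_1,y,\neg z),\quad(\neg\ell_2,y,\neg z),\quad(\ell_1,\ell_2,\neg y),\quad(y,\ell_3,\neg z).
\]
When $z$ is true, the first three say that $y=\ell_1\vee\ell_2$, and the fourth then says that the clause holds. Call an assignment \emph{good} if it makes $z$ true and satisfies all the constraints. Good assignments correspond bijectively to satisfying assignments of $\psi$. Let $\ell(t,i)$ be the $i$th literal of constraint $t$.

\medskip\noindent{\bf The core.} Let $\Lambda_0$ have one basis vector $q_x$ for each variable $x$ and two basis vectors $b_t,d_t$ for each constraint $t$. Put $q_{\neg x}=-q_x$ and
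\[
p_{t1}=b_t,\qquad p_{t2}=d_t-b_t,\qquad p_{t3}=-d_t-b_t.
\]
Let $C$ consist of all $q_x$, all $p_{ti}$ and their negatives. Define the required and the forbidden differences by
\[
Q=\pm\{d_t\}_t,\qquad M=\pm\{p_{ti}+q_{\ell(t,i)}\}_{t,i}.
\]
Let $E$ contain one element of each pair $\{\delta,-\delta\}$ in $(C+C)\setminus(\{0\}\cup Q\cup M)$. These are the differences to be masked. For $\delta\in E$, put
\[
C_\delta=\{c\in C:\delta-c\in C\}.
\]

\medskip\noindent{\bf The graph.} Take an odd prime $p$ with $|C|\le p\le2|C|$ and an injection $\iota:C\to\Z_p$. Let $H$ be the bipartite graph on two copies of $\Z_p^2$ in which, for each $c\in C$, a vertex $v$ on the left is joined to $v+(\iota(c),\iota(c)^2)$ on the right by an edge of colour $c$. Every vertex meets every colour exactly once. A nonzero difference of two points of the parabola determines both points, so $H$ has no $4$-cycle.

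For each $\delta\in E$, take a separate copy of $H$ and choose a \emph{root} $\rho(\delta)$ in it. For each $c\in C_\delta$, replace the edge of colour $c$ at this root by a loop of colour $c$ at the other end of that edge. Finally, delete a single non-loop edge of colour $q_z$ from one of the copies, and let $i_0$ be an end of this edge that is not a root. Call the resulting graph $\Gamma$. Loops count as edges, and $c(e)$ denotes the colour of an edge $e$. The construction gives the following properties.

\begin{enumerate}
\item[(G1)] There are no parallel edges, triangles or $4$-cycles. Each vertex has at most one loop, roots have none, and no two distinct vertices with loops are adjacent.
\item[(G2)] The edges at a vertex have distinct colours. No edge at $\rho(\delta)$ has its colour in $C_\delta$.
\item[(G3)] For $c\ne q_z$, each vertex $i$ meets colour $c$, unless $i=\rho(\delta)$ and $c\in C_\delta$. The vertex $i_0$ does not meet colour $q_z$.
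\end{enumerate}

\begin{algorithm}[H]
\caption{From a formula to a distance set}\label{algo}
\textbf{Input:} A 3-CNF formula $\psi$\\
\textbf{Output:} A pair $(W,k)$ that encodes $\psi$
\begin{enumerate}[1.]
\item Construct $C$, $Q$, $E$ and $\Gamma$.
\item Extend $\Lambda_0$ by a basis vector $f_i$ for each vertex $i$ of $\Gamma$. Let $F=\{f_i\}_i$.
\item Add further basis vectors $g_1,\dots,g_T$, where $T=(|C|(|C|+2|F|))^{1/\eps}$.
\item Let $S$ consist of the following points and their negatives:
\[
r_\delta=f_{\rho(\delta)}+\delta\ \ (\delta\in E),\qquad s_e=f_i+f_j+c(e)\ \ (e=ij\in\Gamma),\qquad g_1,\dots,g_T.
\]
\item Put $U=S\cup C\cup(\pm F)$, $K=S+U$ and $\Delta=K\cup Q\cup(F-F)$.
\item Put $k=|S|+|F|+|C|/2+2$, and find $\phi$ by Lemma \ref{embed}.
\item Output $k$ and the set (\ref{Wdef}), with $R=3\max_{u\in U}|\phi(u)|+k^{1/\eps}$.
\end{enumerate}
\end{algorithm}

Lemma \ref{solutions} describes the solutions of the mirror system in step 5, and Lemma \ref{two} bounds their multiplicities. The points $g_1,\dots,g_T$ are needed only for part (iii) of Theorem \ref{main}, and the lemmas hold for every $T\ge0$.

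\subsection{Circular Pairwise Distances}

The circular problem of \cite{JH} asks for a set $V\subseteq\Z_m$ with a prescribed difference set. It is also NP-complete. Given $W$, take $m=3n+1$ and prescribe $\pm W$ modulo $m$. Every realization of $W$ reduces to a solution. Conversely, translate a solution to contain $0$, and lift it to $[-n,n]$. Each difference of the lifted set lies in $[-2n,2n]$ and is congruent to an element of $\pm W$. Since $m>3n$, it equals that element. Hence the lifted set realizes $W$.

\section{Proof of Main Theorem}

\begin{lem}\label{core}
Let $X\subseteq C$ contain exactly one of $c,-c$ for each $c\in C$.
\begin{enumerate}[(i)]
\item Elements of $Q$ have multiplicity at most two in $X$. All other nonzero vectors have multiplicity at most one.
\item $d_t\in X-X$ if and only if $X$ contains one or two of $p_{t1},p_{t2},p_{t3}$.
\item $X-X$ avoids $M$ if and only if $p_{ti}\in X\Leftrightarrow q_{\ell(t,i)}\in X$ for all $t,i$.
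\end{enumerate}
\end{lem}

\begin{proof}
The set $C$ splits into blocks $\pm\{q_x\}$ and $\pm\{b_t-d_t,b_t,b_t+d_t\}$, which use disjoint coordinates. A sum of points from two different blocks has only one expression in $C$. Inside a block, the only nonzero sums with more than one expression are
\[
2b_t=b_t+b_t=(b_t-d_t)+(b_t+d_t),\qquad d_t=p_{t1}+p_{t2}=(-p_{t1})+(-p_{t3}),
\]
and their negatives. All three claims now follow from rule (iii) of Lemma \ref{mirror}, by which $\{b_t,b_t\}$ has weight zero.
\end{proof}

A nonzero vector that involves some $g_j$ has at most one expression. A nonzero vector that involves no $g_j$ has no expression using $g_j$ or $-g_j$. We can therefore ignore these points when listing expressions.

The \emph{$F$-part} of a vector is its projection to the span of $F$, and its \emph{degree} is the sum of its $F$-coordinates. Points of $C$ have degree $0$, the points $f_i$ and $r_\delta$ have degree $1$, and the points $s_e$ have degree $2$. The letters $w,w'$ denote points of $U$ of degree $1$. We say that $w$ \emph{sits at} $i$ if its $F$-part is $f_i$.

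\begin{lem}\label{unique}
A vector has at most one expression of each of the forms $\{s_e,s_{e'}\}$, $\{s_e,w\}$ and $\{w,w'\}$. A nonzero vector has at most one expression of each of the forms $\{s_e,-s_{e'}\}$, $\{s_e,-w\}$ and $\{w,-w'\}$, and it cannot have both the first and the last.
\end{lem}

\begin{proof}
Two different expressions of the form $\{s_e,s_{e'}\}$ have no edge in common. Comparing $F$-parts, we can name their edges $ij,lm$ and $jl,mi$, where $i\ne l$ and $j\ne m$. If the four vertices are distinct, they form a $4$-cycle. Otherwise we may assume $i=j$. Then $i,l,m$ form a triangle if $l\ne m$, while $i$ and $l$ are adjacent vertices with loops if $l=m$. Each case contradicts (G1).

Suppose that $s_e+w=s_{e'}+w'$ with $e\ne e'$. Then $e=ij$ and $e'=jl$ with $i\ne l$, where $w$ sits at $l$ and $w'$ sits at $i$. The vertices $i,l$ lie in the same copy of $H$, so at most one is a root. By symmetry assume $w'=f_i$. If $w=f_l$, then $c(e)=c(e')$. If $w=r_\delta$, then $l=\rho(\delta)$ and $\delta-c(e')=-c(e)\in C$, so $c(e')\in C_\delta$. Both cases contradict (G2).

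The $F$-part of $w+w'$ determines the vertices at which the terms sit. For two distinct roots, the possible components in $\Lambda_0$ are $0,\delta,\delta',\delta+\delta'$. These are distinct by the choice of $E$. For a repeated root they are $0,\delta,2\delta$, for a root and a non-root they are $0,\delta$, and otherwise there is only $0$. So the sum determines its terms.

The claims about differences follow by rearranging. For example, $s_e-s_{e'}=w-w'$ gives $s_e+w'=s_{e'}+w$, so $e=e'$ and the difference is zero.
\end{proof}

\begin{lem}\label{masked}
\begin{enumerate}[(i)]
\item Each element of $\pm E$ has exactly one expression not contained in $C$, and exactly one term of it lies in $S$. All expressions of the other nonzero elements of $\Lambda_0$ are contained in $C$. In particular, $K\cap\Lambda_0=\{0\}\cup(\pm E)$.
\item $f_i+c\in K$ for every vertex $i$ and every $c\in C\setminus\{q_z\}$, but $f_{i_0}+q_z\notin\Delta$.
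\item $f_i+f_j\notin\Delta$ if $i$ and $j$ lie in different copies of $H$.
\item For $s\in S$, the only expression of $2s$ is $\{s,s\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The terms of such an expression have opposite $F$-parts. The only distinct points of $U$ with the same nonzero $F$-part are $r_\delta$ and $f_{\rho(\delta)}$, or their negatives.

(ii) Vectors in $Q\cup(F-F)$ have degree zero, so here and in (iii) only membership in $K$ matters. An expression of $f_i+c$ with a term in $S$ is either $\{r_\delta,c'\}$ with $i=\rho(\delta)$ and $c'\in C$, or $\{s_e,-w\}$ with $e=ij$ and $w$ sitting at $j$. The first exists exactly when $i=\rho(\delta)$ and $c\in C_\delta$. The second exists with $w=f_j$ exactly when $i$ meets colour $c$. It cannot have $w=r_\delta$, since then $c(e)-\delta=c$, so that an edge at $\rho(\delta)$ has its colour in $C_\delta$. Now apply (G3).

(iii) An expression of a vector of degree two has the form $\{w,w'\}$ or $\{s_e,c\}$. There is no edge $ij$, so by Lemma \ref{unique} the only expression is $\{f_i,f_j\}$.

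(iv) For $s=s_e$ this is Lemma \ref{unique}. For $s=r_\delta$ it follows from that lemma and the absence of a loop at $\rho(\delta)$. The case $s=g_j$ was noted above, and the negatives follow by symmetry.
\end{proof}

For a good assignment $\alpha$, let $X_\alpha\subseteq C$ contain $q_\ell$ for each true literal $\ell$. Let it also contain $p_{ti}$ if $\ell(t,i)$ is true and $-p_{ti}$ otherwise. Put
\[
Y_\alpha=S\cup F\cup X_\alpha.
\]

\begin{lem}\label{solutions}
The solutions of $(U,\Delta)$ are exactly the sets $Y_\alpha$ and $-Y_\alpha$ with $\alpha$ good.
\end{lem}

\begin{proof}
Let $Y$ be a solution. For $s\in S$ we have $2s\in K$, so Lemmas \ref{masked}(iv) and \ref{tie}(ii) give $S\subseteq Y$. By Lemma \ref{masked}(iii), any two points of $F$ from different copies of $H$ are tied. There are at least two copies. Hence, replacing $Y$ by $-Y$ if necessary, we have $Y\cap(\pm F)=F$. The points $f_{i_0}$ and $q_z$ are tied, so $q_z\in Y$.

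By Lemma \ref{masked}(i), $M$ is disjoint from $\Delta$. Thus each $p_{ti}$ is tied to $q_{\ell(t,i)}$. Every variable occurs in a constraint, so $X=Y\cap C$ contains exactly one of $c,-c$ for each $c\in C$. Declare a literal $\ell$ true if $q_\ell\in X$. All expressions of $d_t$ lie in $C$, so $d_t\in X-X$. By Lemma \ref{core}(ii), this assignment $\alpha$ is good, and $Y=Y_\alpha$.

Conversely, let $\alpha$ be good and write $X=X_\alpha$. By Lemma \ref{mirror},
\[
Y_\alpha-Y_\alpha=K\cup(F-F)\cup\big(\pm(F-X)\big)\cup(X-X).
\]
Since $-q_z\notin X$, Lemma \ref{masked}(ii) gives $F-X\subseteq K$. Lemma \ref{core} gives
\[
Q\subseteq X-X\subseteq Q\cup\{0\}\cup(\pm E)\subseteq Q\cup K.
\]
Hence $Y_\alpha-Y_\alpha=\Delta$.
\end{proof}

\begin{lem}\label{two}
Every nonzero vector $\eta$ has multiplicity at most two in $Y_\alpha$.
\end{lem}

\begin{proof}
We add up the weights of Lemma \ref{mirror}. A single expression has weight at most two. By symmetry, we may assume that $\eta$ has nonnegative degree.

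\emph{Degree 3 or 4.} There is at most one expression, by Lemma \ref{unique}.

\emph{Degree 2.} There is at most one expression $\{s_e,c\}$, which has weight one, and at most one expression $\{w,w'\}$. The latter has weight two only if its terms sit at two distinct roots. These are not adjacent, so in that case the former does not exist.

\emph{Degree 1.} There is at most one expression of each of the forms $\{s_e,-w\}$, $\{r_\delta,c\}$ and $\{f_i,c'\}$. The last two have weight at most one each. It remains to consider the case where $\{s_e,-w\}$ occurs together with one of them. Then $\eta$ has $F$-part $f_i$, where $e=ij$ and $w$ sits at $j$.

Suppose $w=r_\delta$. Then $j$ is a root, so $i$ is not, and the other expression must be $\{f_i,c'\}$. This gives $c(e)-\delta=c'$, so $c(e)\in C_\delta$, contrary to (G2). Hence $w=f_j$. The expression $\{s_e,-w\}$ now has weight one, and $\eta=f_i+c(e)$. An expression $\{r_\delta,c\}$ would give $i=\rho(\delta)$ and $c(e)\in C_\delta$, again contrary to (G2). So the total weight is at most two.

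\emph{Degree 0.} If the $F$-part is nonzero, Lemma \ref{unique} leaves at most one expression. Otherwise $\eta\in\Lambda_0$, and we use Lemmas \ref{core}(i) and \ref{masked}(i). For $\eta\in\pm E$, the expressions inside $C$ contribute at most one and the remaining expression contributes one. For any other $\eta$, all expressions lie inside $C$ and contribute at most two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $|C|=O(N)$ and $|E|=O(N^2)$, and $H$ has $O(N^3)$ edges. So $|U|$ and the rank of the lattice are polynomial in $N$. The coordinates of the points of $U$ are bounded. By Lemma \ref{embed}, $n=2R$ is polynomial in $N$, and Algorithm \ref{algo} runs in polynomial time.

Lemmas \ref{frame} and \ref{solutions} show that $(W,k)$ encodes $\psi$. Lemmas \ref{frame} and \ref{two} give (i), and the choice of $R$ gives (ii). The weight of an expression can depend on $\alpha$ only if one term lies in $C$ and the other in $C\cup(\pm F)$. This affects at most $|C|(|C|+2|F|)=T^\eps\le k^\eps$ distances. All other multiplicities can be computed from Lemmas \ref{frame} and \ref{mirror} without knowing $\alpha$, which proves (iii).
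\end{proof}

\begin{proof}[Proof of Corollary \ref{complexity}]
Realizations can be checked, and put in a canonical form, in polynomial time. This gives membership in NP, \#P and coNP respectively.

(i) For $g=1$ the multiset of distances is known, so Fact \ref{factor} applies. For $g\ge2$, use Theorem \ref{main}.

(ii) Counting the satisfying assignments of a 3-CNF formula is \#P-complete \cite{Valiant}.

(iii) Given $\psi$, add a new variable $y$ as a literal to every clause, and add the clause $\neg y\vee x$ for every old variable $x$. The new formula has exactly one more satisfying assignment than $\psi$, namely the one with all variables true. Convert it to 3-CNF by introducing variables constrained to equal the disjunction of two literals. This preserves the number of satisfying assignments. Apply Theorem \ref{main}, and let $V$ be the realization given by the known assignment. Then $V$ is unique exactly when $\psi$ is unsatisfiable.

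(iv) By Theorem \ref{main}, such an algorithm would find in polynomial time the satisfying assignment of every 3-CNF formula that has exactly one. This implies $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{noise}]
The problem is clearly in NP. If $\tau<1/2$, each interval $[a_i-\tau,a_i+\tau]$ contains at most one integer. So the multiset of distances is determined, and Fact \ref{factor} applies.

If $\tau\ge1/2$, take $(W,k)$ from Theorem \ref{main} and put $a_0=k$. For $i>0$, put $a_i=1+\tau$ if $i\in W$ and $a_i=-\tau$ otherwise. The support of any feasible $x$ realizes $W$. Conversely, every realization gives a feasible $x$, because $1$ and $2$ lie in $[1,1+2\tau]$.

For the last assertion, put instead $a_i=0$ for $i\notin W$. Use the multiplicities supplied by Theorem \ref{main}(iii), and put $a_i=3/2$ at the remaining distances. The same argument applies.
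\end{proof}

\section{Proof of Theorem \ref{variants}}

\subsection{Few Repeated Distances}

We enlarge the system $(U,\Delta)$ of Section \ref{alg}, taken with $T=0$, by many points whose mutual distances are mostly distinct.

Consider the directed graph with vertices $(a,\lambda)$, where $a\in\Z_7$ and $\lambda:\{1,2,4\}\to C$. There is an arc from $(a,\lambda)$ to $(a',\lambda')$ if $a'-a\in\{1,2,4\}$, and its label is $\lambda'(a'-a)$. No two arcs are opposite. Every nonzero residue modulo $7$ is a difference of two elements of $\{1,2,4\}$. Hence, for every arc $ij$ and all $c,c'\in C$, there is a vertex $l$ with arcs $il$ and $jl$ labelled $c$ and $c'$.

Take $m$ disjoint copies of this graph, and a new basis vector $\xi_i$ for each vertex $i$. Let $P$ consist of the points
\[
u_{ij}=\xi_i-\xi_j+(\text{label of }ij),
\]
one for each arc. Given an arc $ij$ and $c\in C$, choose $l$ so that $il$ has the label of $ij$ and $jl$ has the label $c$. Then $u_{ij}-c=u_{il}-u_{jl}$. Thus $P-C\subseteq P-P$. Define
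\[
U'=U\cup(\pm P),\qquad\Delta'=\Delta\cup(P-P)\cup\big(\pm(P-(S\cup F))\big).
\]
Each set $Y_\alpha\cup P$ is then a solution of $(U',\Delta')$.

Conversely, let $Y'$ be a solution. The points of $\pm P$ have distinct nonzero projections to the span of the $\xi_i$. So a nonzero vector of the old lattice gains no new expressions, and it lies in $\Delta'$ only if it lies in $\Delta$. Hence $Y'\cap U$ solves $(U,\Delta)$, and we may assume that it equals some $Y_\alpha$. Let $u\in P$ and $f\in F$. The vector $u+f$ is not in $\Delta$. It is not in $P-P$, since its $F$-part is nonzero. It is not in $\pm(P-(S\cup F))$, since $-f\notin S\cup F$. Therefore $u$ is tied to $f$, and $Y'=Y_\alpha\cup P$.

Now apply Lemmas \ref{frame} and \ref{embed}. If $u,u'\in P$ come from different copies, then $u-u'$ has the single expression $\{u,-u'\}$, of weight one. The other pairs of points number at most $\theta k$, where $\theta=N^{O(1)}$ does not depend on $m$. Since $k\ge m$, the choice $m=\lceil\theta^{1/\eps}\rceil$ proves part (i).

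\subsection{Short Range and Few Points}

Number the clauses of $\psi$ from $0$. Number the occurrences of literals so that clause $t$ contains the occurrences $3t,3t+1,3t+2$. A \emph{wiring} of $\psi$ of length $L$ is a forest without isolated vertices, in which each vertex $v$ has a colour $\chi(v)$ and a position $\pi(v)\in\{0,\dots,L\}$. The positions must be distinct, and the following must hold.

\begin{enumerate}
\item[(W1)] Adjacent vertices have different colours. Whether $u$ and $v$ are adjacent depends only on $\chi(u)$, $\chi(v)$ and $\pi(v)-\pi(u)$.
\item[(W2)] One colour class consists of vertices $\sigma_0,\dots,\sigma_{3N-1}$, with $\pi(\sigma_j)=j$.
\item[(W3)] There is one component for each variable. It contains $\sigma_j$ exactly when $j$ is an occurrence of this variable. Two such vertices are at even distance in the forest exactly when the two occurrences have the same sign.
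\end{enumerate}

\begin{lem}\label{wiring}
Given a wiring of length $L$ with $\nu$ vertices and $O(1)$ colours, one can compute in time $L^{O(1)}$ a pair encoding $\psi$ with $n=O(L)$. One can also compute in time $L^{O(1)}$ a pair encoding $\psi$ with $k=O(\nu+\sqrt L)$.
\end{lem}

\begin{proof}
Add a star with centre $o_0$ and leaves $o_1,o_2,h_0,h_1,h_2$. Give each $o_i$ position $0$ and its own new colour. Give the $h_i$ one further new colour, and put $\pi(h_i)=i$. Property (W1) still holds. Take a basis vector $\mathbf e_a$ for each colour $a$, where the $\sigma_j$ have colour $1$ and the $h_i$ have colour $2$. Put $c_v=(\pi(v),\mathbf e_{\chi(v)})$, and now let
\[
C=\pm\{c_v\}_v,\quad M=\{c_u-c_v:u,v\text{ adjacent}\},\quad Q=\pm\{(3t,\mathbf e_1-\mathbf e_2)\}_{0\le t<N}.
\]
The sets $M$ and $Q$ are disjoint and symmetric, and their elements have nonzero second component. Let $\Omega$ be the set of all $(x,\pm\mathbf e_a\pm\mathbf e_b)$ with $|x|\le2L$, where $a=b$ is allowed. Then $C+C\subseteq\Omega$. We will choose below a representation
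\begin{equation}\label{cover}
\Omega\setminus(M\cup Q)=\bigcup_{j=1}^J(A_j-B_j)\times\{\omega_j\},\qquad\emptyset\ne A_j,B_j\subseteq\{-2L,\dots,2L\}.
\end{equation}
Add basis vectors $g_1,\dots,g_J$. Let $S$ consist of the points $(a,\omega_j)+g_j$ with $a\in A_j$, the points $(b,0)+g_j$ with $b\in B_j$, and their negatives. Put $U=S\cup C$, $K=S+U$ and $\Delta=K\cup Q$.

An element of $K$ that involves no $g_j$ either has second component zero or lies in the set (\ref{cover}). Therefore $K$ avoids $M\cup Q$, and it contains the rest of $\Omega$.

Let $Y$ be a solution. For adjacent $u,v$, the points $c_u$ and $-c_v$ are tied. So $Y$ contains exactly one of $c_v,-c_v$ for each $v$, and the signs alternate along edges. Replacing $Y$ by $-Y$ if necessary, assume that all $c_{h_i}$ lie in $Y$. Declare occurrence $j$ true if $c_{\sigma_j}\in Y$. By (W3), these sign patterns correspond bijectively to truth assignments.

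We claim that $S\subseteq Y$. Let $s\in S$ involve $g_j$. At most two colours appear in $\omega_j$, so the colour of some $o_i$ does not. Let $u$ be the one of $c_{o_i},-c_{o_i}$ that is not in $Y$. Any expression of $s+u$ consists of a point of $S$ involving $g_j$ and a point of $C$. The coordinate of the colour of $o_i$ forces the latter to be $u$. Lemma \ref{tie}(ii) now gives $s\in Y$.

Conversely, take any of the above sign patterns $X\subseteq C$. By (W1), every expression of an element of $M$ comes from an edge, and so has weight zero. By Lemma \ref{mirror}, $S\cup X$ is therefore a solution exactly when $Q\subseteq X-X$. The expressions of $(3t,\mathbf e_1-\mathbf e_2)$ are $\{c_{\sigma_{3t+i}},-c_{h_i}\}$ for $i=0,1,2$. The $i$th has positive weight exactly when occurrence $3t+i$ is true. Thus the solutions, up to sign, correspond to the satisfying assignments of $\psi$.

Write a lattice vector as $(x,y_1,\dots,y_r)$, where $r=J+O(1)$. On $U-U$ we have $|x|\le4L$ and $|y_i|\le4$. So the map $\phi=x+(8L+1)\sum_i9^{i-1}y_i$ is injective there. Lemma \ref{frame} gives a pair encoding $\psi$ with
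\[
n=O(9^JL),\qquad k=O\Big(\nu+\sum_j(|A_j|+|B_j|)\Big).
\]

For the first claim, use one term of (\ref{cover}) for each possible second component, with $B_j=\{0\}$. Then $J=O(1)$.

For the second, split $\Omega\setminus(M\cup Q)$ into maximal intervals in the first coordinate. There are $O(\nu)$ of them, of total length $O(L)$. For such an interval $I$, let $2^i$ be the largest power of two not exceeding $\min(|I|,\sqrt L)$. Then $I$ is a union of at most $2+2|I|/\sqrt L$ sets of the form $a-\{0,\dots,2^i-1\}$ with $a\in I$. Group these sets by second component and by $i$. Each group gives one term of (\ref{cover}), with $B_j=\{0,\dots,2^i-1\}$. Now $J=O(\log L)$ and $\sum_j(|A_j|+|B_j|)=O(\nu+\sqrt L)$.
\end{proof}

Parts (ii) and (iii) of Theorem \ref{variants} follow from Lemma \ref{wiring} and the next lemma. Routing networks are a standard way to give a formula a regular layout; see for example \cite{PS}.

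\begin{lem}
One can construct in polynomial time a wiring with $O(N)$ vertices and length $O(N^2)$, and a wiring of length $O(N\log N)$. Both have $O(1)$ colours.
\end{lem}

\begin{proof}
Split $\{0,\dots,6N-1\}$ into intervals, one for each variable, with two elements for each of its occurrences. Join consecutive elements of each interval, and call these the \emph{top vertices}. Choose an injection $\kappa$ that sends each occurrence into the interval of its variable, with $\kappa(j)$ even exactly for unnegated occurrences.

For the first wiring, join $\sigma_j$ to $\kappa(j)$. Give the top vertex $y$ position $3N(y+1)$, and colour it by its parity and by whether it is joined to $y+1$. The number $3N(y+1)-j$ determines both $y$ and $j$, so (W1) holds. Properties (W2) and (W3) are immediate.

For the second wiring, let $m=2^d$ be the least power of two with $m\ge6N$. Put $(i_1,\dots,i_{2d})=(d-1,\dots,0,0,\dots,d-1)$. The Bene\v{s} network has vertices $(\ell,x)$ with $1\le\ell\le2d+1$ and $0\le x<m$. It joins $(\ell,x)$ to $(\ell+1,x')$ if $x'=x$ or if $x'$ differs from $x$ only in bit $i_\ell$. Any permutation can be routed from its first level to its last along vertex-disjoint paths that visit each level once, and the paths can be found in polynomial time \cite[Section 3.2]{Leighton}.

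Identify $\sigma_j$ with a new vertex $(0,j)$ joined to $(1,j)$. Identify the top vertex $y$ with $(2d+1,y)$. Keep disjoint paths from $(1,j)$ to $(2d+1,\kappa(j))$ for $j<3N$, together with the top vertices and their edges. This is a forest satisfying (W3). Put $\pi(\ell,x)=2m\ell+x$.

Direct each edge towards the larger position. Every vertex then has at most one successor. Its \emph{move} is one of five types: to the next level with the same, a larger or a smaller $x$; along the top level; or none. The $\sigma_j$ all have the first type, and we give them a colour of their own. The colour of any other vertex $(\ell,x)$ records its move, the parities of $\ell$ and $x$, and bits $i$ and $i-1$ of $x$ for both $i=i_\ell$ and $i=i_{\ell-1}$. Undefined bits are recorded as $0$. There are $O(1)$ colours, and adjacent vertices have different colours.

Suppose that $v$ is the successor of $u$, and that $u',v'$ have the same colours and the same difference of positions as $u,v$. We must show that $v'$ is the successor of $u'$. The difference of positions determines the differences of both $\ell$ and $x$. This settles the moves that keep $x$ fixed and the moves along the top level.

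In the remaining cases, $u'=(\ell,x)$ and $v'=(\ell+1,x\pm2^j)$ for some $j$, with the sign prescribed by the move of $u'$. The colours show that $x$ and $x\pm2^j$ differ in bit $i_\ell$ and agree in bit $i_\ell-1$. Adding or subtracting $2^j$ changes a block of consecutive bits whose lowest bit is $j$. Hence $j=i_\ell$, and $v'$ is the successor of $u'$. This proves (W1).
\end{proof}

\section{Numerical Example}

The two sets in the introduction come from the mirror step. Take $S=\{\pm1,\pm5\}$ and $U=S\cup\{\pm4,\pm6\}$ in $\Z$. Then
\[
K=S+U=\pm\{0,1,2,3,4,5,6,7,9,10,11\}.
\]
Both $6-4$ and $6+4$ are masked. So $S\cup\{4,6\}$ and $S\cup\{-4,6\}$ have the same difference set. Shifting them by $5$ gives $V_1$ and $V_2$.

Now remove $5$ and $-5$ from $S$ and $U$, and let $\Delta$ be the new set $K=\pm\{0,2,3,5,7\}$. Since $10\notin\Delta$, the points $4$ and $6$ are tied. A solution containing them must also contain $1$ and $-1$, in order to produce the differences $3$ and $7$. The frame step with $R=19$ gives
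\[
W=\{0,2,3,5,7,13,15,18,20,23,25,38\},
\]
whose only realization, up to equivalence, is $\{0,18,20,23,25,38\}$.

\end{document}
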